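# Minimax prediction for circulant correlation structure models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax Kullback–Leibler (KL) risk of prediction for Gaussian models with unknown scales and a circulant or exchangeable correlation matrix. We prove that the Bayesian predictive density based on the shrinkage prior of Okudo and Sei is exactly minimax among all predictive densities, in every dimension $p$, once the sample size exceeds a fixed power of $p$. Minimaxity was previously known for $p=2$. The minimax risk has a closed form. It is the risk in a regression model that appears when one eigenvalue of the correlation matrix tends to zero.

***Keywords:*** Bayesian predictive density, exchangeable correlation structure, minimaxity, shrinkage priors

## 1 Introduction

This paper concerns exact minimaxity in Gaussian prediction with a structured covariance matrix. Explicit minimax predictive densities are known mainly for group models; see Liang and Barron (2004) for location and scale families. For general regular models, Aslan (2006) and Sweeting et al. (2006) studied minimaxity of the second-order term of the risk. Komaki (2012) obtained asymptotic minimaxity for multinomial models from an expansion that remains valid near the boundary of the parameter space.

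Okudo and Sei (2025) introduced circulant correlation structure models together with a shrinkage prior $\pi_S$. They showed that $\pi_S$ asymptotically dominates the Jeffreys prior $\pi_J$, and that it is asymptotically the best of the priors $\pi_J^c$ when the parameter diverges in certain directions. We ask whether $\pi_S$ has an optimality property among *all* predictive densities. The closest result is that of Sei and Komaki (2022), who proved minimaxity for $p=2$. In that case the model contains every covariance matrix, and the triangular group acts transitively. For $p\ge3$ the model is a curved exponential family that this group does not preserve.

We consider the following models. Let $p\ge2$ and $q=p-1$, and let $\varphi_k$ $(k\in\mathbb Z_p)$ be the columns of the unitary Fourier matrix. The observations follow $\mathrm N_p(0,\Sigma)$, where
$$
\Sigma=D_\alpha RD_\alpha,\qquad D_\alpha=\operatorname{diag}(e^{\beta_1},\dots,e^{\beta_p}),\qquad R=\sum_k\lambda_k\varphi_k\varphi_k^* .
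$$
Fix a partition of $\mathbb Z_p$ into *bands* $K_0=\{0\},K_1,\dots,K_d$ with $K_j=-K_j$. We assume that $\lambda$ is positive and constant on each band, and otherwise unknown. We call this a *band model*. The finest partition gives the full model of Okudo and Sei, and $d=1$ gives their exchangeable model. Put $p_j=|K_j|$ and $P_j=\sum_{k\in K_j}\varphi_k\varphi_k^*$. This is a real projection whose diagonal entries all equal $p_j/p$.

We impose $\sum_i\beta_i=0$ and write $\vartheta=(\log\lambda,\beta)\in\mathbb R^{p+d}$. The prior $\pi_S$ is the Lebesgue measure $d\vartheta$. Okudo and Sei impose $\prod_k\lambda_k=1$ instead. The two parametrizations are linearly related, so the prior is the same.

Given $n$ independent observations $x^n$, we predict a further $\ell$ observations $y$. The risk of a predictive density $\hat p$ is
$$
r_{n,\ell}(\vartheta,\hat p)=E_\vartheta\log\frac{p(y;\vartheta)}{\hat p(y\mid x^n)} .
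$$
Let $m_S$ be the marginal density under $\pi_S$, and let $\hat p_S(y\mid x^n)=m_S(x^n,y)/m_S(x^n)$. With the digamma function $\psi$, put $\Phi(x)=\log\Gamma(x)-x\psi(x)+x$ and
$$
a_n=\Phi\Big(\frac{n-q}2\Big)-\Phi\Big(\frac{n+1-q}2\Big)+\frac12\Big\{\psi\Big(\frac{n+1}2\Big)-\psi\Big(\frac{n+1-q}2\Big)\Big\},
$$
$$
r_n^*=a_n+\sum_{j=1}^d\Big\{\Phi\Big(\frac{np_j}2\Big)-\Phi\Big(\frac{(n+1)p_j}2\Big)\Big\},\qquad r^*_{n,\ell}=\sum_{i=n}^{n+\ell-1}r_i^*. \tag{1}
$$

We show that the minimax risk is at least $r^*_{n,\ell}$ for all $n\ge p$. We then show that $\hat p_S$ attains this bound for all $\ell\ge1$ when $n\ge p^{C_0}$, where $C_0$ is an absolute constant. A pointwise expansion of the risk cannot give this, because the risk approaches its supremum at the boundary, where the margin provided by the second-order term vanishes. We prove that the remainder vanishes there at least as fast. We do not evaluate $C_0$. For $p\ge3$, the range $p\le n<p^{C_0}$ remains open, as do log-linear submodels other than band models.

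Section 2 represents the risk as a function on a compact set, and Section 3 gives the lower bound. Section 4 expands the risk uniformly and maximizes its second-order term. Section 5 proves minimaxity and specializes it to the full and exchangeable models.

## 2 Representation of the risk

Throughout, $n\ge p$ and $\|\cdot\|$ is the Frobenius norm. The letter $C$ denotes absolute constants unless stated otherwise.

A *frame* is a pair of linear maps $h\mapsto B=\sum_ah_aB_a$ and $h\mapsto N=\sum_ah_aN_a$ from $\mathbb R^q$ to real $p\times p$ matrices, such that $B$ is diagonal and
$$
\operatorname{tr}B=0,\qquad \operatorname{tr}P_jN=0\ \ (0\le j\le d),\qquad \operatorname{tr}N^2=\|B\|^2,\qquad \|B\|^2+\|N\|^2=|h|^2. \tag{2}
$$
The set of frames is compact. A *frame of $\lambda$* is one with $N=R^{-1/2}BR^{1/2}$. For traceless $B$, the second and third conditions are then automatic. The last condition says that the $B_a$ are orthonormal for the Fisher metric.

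We call $k$ *isolated* if $\{k\}$ is a band. Thus $0$ is isolated, and the only other candidate is $p/2$. A *regression frame* has $B=0$ and $N=\varphi_k(Oh)^\top$, where $k$ is isolated and $O$ is an isometry onto $\varphi_k^\perp$.

Let $S$ be positive definite with condition number $\kappa$. On the set of $h$ where $I-B$ is positive definite, put
$$
V=\det(I-B),\qquad T_j=\frac{\operatorname{tr}\{P_j(I-N)S(I-N)^\top\}}{\operatorname{tr}P_jS},\qquad f=V^{n-1}\prod_jT_j^{-np_j/2},
$$
$$
W=\kappa^{p/2}V^{-1}\prod_jT_j^{p_j/2},\qquad \Upsilon=(1+|h|^2)^{1/2}/V .
$$
Set $f=0$ elsewhere, and let $\mathcal I_n=\int f\,dh$.

**Lemma 2.1.** *The following hold for every frame.*

*(i) $V\le1$, the diagonal entries of $I-B$ lie in $[V/e,p]$, and $\kappa^{-1}\le T_j\le(1+\kappa^{1/2}|h|)^2$.*

*(ii) $W\ge\max\{1/V,(1+|h|^2/2)^{1/2}\}$ and $f\le\kappa^{np/2}W^{1-n}$.*

*(iii) For $0\le s<n-q$, $\Upsilon^sf$ is at most the integrable function $p^n\kappa^{np/2}(1+|h|^2)^{-(n-s)/2}$.*

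*(iv) $\mathcal I_n\ge e^{-2}(np^2\kappa)^{-q}$ and $|\log\mathcal I_n|\le Cn^2(1+\log\kappa)$.*

*Proof.* The inequality $e^{2x}\ge(1+x)^2(1+x^2/2)$ for $x>-1$, with $\operatorname{tr}B=0$, gives $V^{-2}\ge1+\|B\|^2/2$. The diagonal entries of $I-B$ are positive with sum $p$. Hence any $q$ of them have product at most $(p/q)^q\le e$, and $\|B\|^2\le pq$. The upper bound on $T_j$ is the triangle inequality. Since $\operatorname{tr}P_jN=0$,
$$
T_j\ge\kappa^{-1}(1+\|P_jN\|^2/p_j),\qquad\prod_jT_j^{p_j}\ge\kappa^{-p}(1+\|N\|^2)\ge\kappa^{-p}p^{-2}(1+|h|^2).
$$
These facts give (i)–(iii). By (i) and $V\ge(1-|h|)^p$, we have $f\ge e^{-2}$ on the ball $|h|\le1/(2np\kappa)$. This and (iii) give (iv). ∎

From now on $S=ZZ^\top/n$, where $Z$ is a $p\times n$ standard Gaussian matrix. We have $\kappa\le\operatorname{tr}S\operatorname{tr}S^{-1}$, $nS_{ii}\sim\chi^2_n$ and $n/(S^{-1})_{ii}\sim\chi^2_{n-q}$. Hence $E\log\kappa<\infty$, and
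$$
E\kappa^s\le(Cp^2)^s\qquad(n\ge2p,\ 1\le s\le n/20). \tag{3}
$$
By dominated convergence, $F_n=E\log\mathcal I_n$ is a continuous function of the frame.

**Lemma 2.2.** *At every regression frame, $F_n$ equals*
$$
F_n^*=\Phi\Big(\frac{n-q}2\Big)-\Phi\Big(\frac n2\Big)-\frac12\sum_{i=0}^{q-1}\psi\Big(\frac{n-i}2\Big)+\frac q2\log(\pi e). \tag{4}
$$
*Let $\Delta_n$ be the value of $F_n-F_n^*$ at a frame of $\lambda$. Then*
$$
r_{n,\ell}(\vartheta,\hat p_S)=r^*_{n,\ell}+\Delta_n-\Delta_{n+\ell}. \tag{5}
$$
*If $\lambda_0\to0$ with the other eigenvalues fixed, then every limit of frames of $\lambda$ is a regression frame, and the risk tends to $r^*_{n,\ell}$.*

*Proof.* For a regression frame, put $z=Z^\top\varphi_k$ and $Z_1=Z^\top O$. Let $\mathrm{RSS}\sim\chi^2_{n-q}$ be the residual sum of squares of $z$ on $Z_1$. The multivariate $t$ integral gives
$$
\mathcal I_n=\int\frac{|z|^n\,dh}{|z-Z_1h|^n}=\frac{\pi^{q/2}\Gamma((n-q)/2)}{\Gamma(n/2)}\,|z|^n\,\mathrm{RSS}^{-(n-q)/2}\det(Z_1^\top Z_1)^{-1/2}.
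$$
Taking the expected logarithm proves (4).

For (5), scale invariance lets us take $\beta=0$, so that the data matrix is $R^{1/2}Z$. Let $\vartheta'$ be the integration variable in $m_S$. Write $D_{\alpha'}^{-1}=V^{-1/p}(I-B)$, and let $\tau_j=\lambda_k/\lambda'_k$ for $k\in K_j$. Then $d\vartheta'=c(\lambda)V^{-1}dh\prod_jd\tau_j/\tau_j$, where $c(\lambda)$ does not depend on $n$. With $g_j=\|P_jZ\|^2/2\sim\mathrm{Gamma}(np_j/2)$,
$$
\frac{p(x^n;\vartheta')}{p(x^n;\vartheta)}=\prod_j\tau_j^{np_j/2}\exp\big(g_j-\tau_jV^{-2/p}T_jg_j\big). \tag{6}
$$
Integrating over $\tau$ and $h$, we obtain
$$
E\log\frac{m_S(x^n)}{p(x^n;\vartheta)}=\log c(\lambda)+\sum_{j=0}^d\Phi(np_j/2)+F_n .
$$
The risk is this quantity minus its value at $n+\ell$. With (4), this proves (5).

Finally, $B\varphi_0\perp\varphi_0$ gives $\|P_0N\|^2\ge\|B\|^2\min_{k\ne0}\lambda_k/(p\lambda_0)$. As $\lambda_0\to0$, we therefore have $B_a\to0$ and $(I-P_0)N_a\to0$. By (2), any limit is a regression frame. ∎

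## 3 A lower bound for all predictive densities

We approximate $\pi_S$ by slowly varying proper priors, as is customary for group models (see Liang and Barron 2004). Here the priors must also move towards $\lambda_0=0$.

**Theorem 3.1.** *For every band model, $n\ge p$, $\ell\ge1$ and predictive density $\hat p$,*
$$
\sup_\vartheta r_{n,\ell}(\vartheta,\hat p)\ge r^*_{n,\ell}.
$$

*Proof.* Draw $x^n$ under $\vartheta$, and then draw $\vartheta'$ from the posterior under $\pi_S$. We first show that $c_n=\sup_\vartheta E|\vartheta'-\vartheta|$ is finite.

By (6), $h$ has posterior density $f/\mathcal I_n$. Given $h$, the variables $\tau_jV^{-2/p}T_jg_j$ are independent $\mathrm{Gamma}(np_j/2)$. Lemma 2.1(i) gives
$$
\kappa^{-1}\le V^{-2/p}T_j\le2\kappa\Upsilon^2,\qquad|\beta'_i-\beta_i|\le1+\log p+2\log\Upsilon. \tag{7}
$$
Apply Jensen's inequality, Lemma 2.1(iii) with $s=1/2$, and Lemma 2.1(iv). They bound the posterior mean of $\log\Upsilon$ by a multiple of $1+\log\kappa$, uniformly over frames. Hence $c_n<\infty$.

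Consider the proper prior $\chi(\vartheta)\propto\exp(-\eta|\vartheta-\vartheta_0|)$, with marginal $m_\chi$ and Bayesian predictive density $\hat p_\chi$. Under the joint law of $(\vartheta,x^n)$ given by $\chi$, put
$$
b_n=E\log\frac{\chi(\vartheta)m_S(x^n)}{m_\chi(x^n)} .
$$
This is the mean KL divergence between the two posteriors, so $b_n\ge0$. The ratio $m_\chi/m_S$ is the posterior mean of $\chi(\vartheta')$ under $\pi_S$, so Jensen's inequality gives $b_n\le\eta c_n$.

The Bayes risk of $\hat p_S$ exceeds that of $\hat p_\chi$ by $b_n-b_{n+\ell}\le\eta c_n$. Since $\hat p_\chi$ minimizes the Bayes risk (Aitchison 1975),
$$
\sup_\vartheta r_{n,\ell}(\vartheta,\hat p)\ge\int r_{n,\ell}(\vartheta,\hat p_S)\chi(\vartheta)\,d\vartheta-\eta c_n .
$$
Send the $\log\lambda_0$ coordinate of $\vartheta_0$ to $-\infty$. By Lemma 2.2 and Fatou's lemma in the variable $\vartheta-\vartheta_0$, the lower limit of the integral is at least $r^*_{n,\ell}$. Now let $\eta\to0$. ∎

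## 4 Uniform expansion of the risk

### 4.1 Expansion to all orders

We call a polynomial *tame* if its degree is at most $C$ and the absolute values of its coefficients sum to at most $p^C$. Tameness is preserved by a bounded number of products and substitutions, and by Gaussian integration. In this subsection, $C$ may depend on the order $L$, but not on $p$ or the bands.

**Lemma 4.1.** *For each $L\ge1$ there is a constant $C_L$ such that, for $n\ge p^{C_L}$ and every frame,*
$$
F_n=\frac q2\log\frac{2\pi e}n+\sum_{i=1}^L\frac{\gamma_i}{n^i}+\mathcal E_n,\qquad|\mathcal E_n|\le n^{-L-1/4}.
$$
*Here the $\gamma_i$ are tame polynomials in the entries of the $B_a$ and $N_a$.*

*Proof.* Put $\epsilon=n^{-1/2}$, $S=I+\epsilon U$ and $M=n^\eta$, where $\eta>0$ is small in terms of $L$. By taking $C_L$ large, we may assume that $M\ge p^4$ and that $M$ exceeds any given constant.

The entries of $U$ are centered. Their joint cumulants of order $r\ge2$ equal $\epsilon^{r-2}$ times numbers that are free of $n$ and bounded in terms of $r$. Hence $\Pr(\|U\|>M)\le C(r)M^{-r/2}$ for every $r$. By Lemma 2.1(iv), (3) and the Cauchy–Schwarz inequality, this event contributes $O(n^{-L-1})$ to the expectation of $\log\mathcal I_n$ or of a tame polynomial. We therefore assume $\|U\|\le M$.

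Replace $h$ by $\epsilon h$, so that $\mathcal I_n=\epsilon^q\int e^H dh$. As functions of the original $h$ and $S-I$, both $\log V$ and $\sum_jp_j\log T_j$ are holomorphic and bounded by $Cp$ on the complex region $|h|+\|S-I\|<1/10$. Cauchy's estimate and (2) give
$$
H=\sum_{i\ge0}\epsilon^iH_i,\qquad H_0=v\cdot h-|h|^2/2,\qquad|H_i|\le Cp\{C(1+|h|+\|U\|)\}^{i+2},
$$
where $v_a=\operatorname{tr}UN_a$ and $|v|\le M$. For $i\le2L$, $H_i$ is tame and has parity $(-1)^i$ in $(h,U)$.

For $M^2\le|h|\le n^{1/3}$, these bounds give $H\le-|h|^2/4$. For $|h|>n^{1/3}$, Lemma 2.1(ii) gives
$$
e^H\le\exp\big(CpM\sqrt n-n^{2/3}/C\big)\,\{1+|h|^2/(2n)\}^{-q},
$$
and the last factor has integral at most $(\pi\sqrt{2n})^q$. Thus the region $|h|>M^2$ contributes $O(e^{-M})$. The same holds for $e^{H_0}$ times a tame polynomial, whereas $\int e^{H_0}dh\ge1$.

On $|h|\le M^2$, expand $e^{H-H_0}$ to order $\epsilon^{2L}$. Integrating and taking the logarithm, we get
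$$
\log\mathcal I_n=\frac q2\log\frac{2\pi}n+\frac{|v|^2}2+\sum_{i=1}^{2L}\epsilon^i\Lambda_i(U)+O(\epsilon^{2L+1}M^C), \tag{8}
$$
where $\Lambda_i$ is tame and has parity $(-1)^i$ in $U$. The exponent $C$ does not depend on $\eta$, so we may take $\eta C<1/8$.

By (2), $E|v|^2=q$. By parity and the form of the cumulants, $\epsilon^iE\Lambda_i$ is a polynomial in $1/n$ with tame coefficients and no constant term. Taking expectations in (8) completes the proof. ∎

### 4.2 The second-order term

Write $\gamma=\gamma_1$. Expanding (4) shows that its value at a regression frame is
$$
\gamma^*=q(q+3)/4 .
$$
Aslan (2006) gives a general tensor formula for the second-order term of the risk. We need a form that can be maximized, and we derive it directly.

For a frame of $\lambda$, define symmetric $q\times q$ matrices by their quadratic forms
$$
\Omega_j(h,h)=\operatorname{tr}P_jN^2+\|P_jN\|^2,\qquad\Psi_j(h,h)=\operatorname{tr}(P_jN)^2+\|P_jN\|^2 .
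$$
For symmetric $A$, put $\mathcal L_aA=N_a^\top A+AN_a$. These operators commute because the $N_a$ do. Let
$$
X_a=\mathcal L_aI,\qquad Y_{ab}=\mathcal L_a\mathcal L_bI,\qquad\Theta_{abc}=\operatorname{tr}\mathcal L_a\mathcal L_b\mathcal L_cI,
$$
and write $|Y|^2=\sum\|Y_{ab}\|^2$ and $|\Theta|^2=\sum\Theta_{abc}^2$.

**Lemma 4.2.** *At a frame of $\lambda$,*
$$
\gamma=\frac18|Y|^2-\frac1{48}|\Theta|^2+\sum_j\frac1{p_j}\operatorname{tr}\Big(\Psi_j-\frac12\Omega_j^2\Big). \tag{9}
$$

*Proof.* Put $\mathcal L=\sum h_a\mathcal L_a$ and
$$
\Omega'_j(h,h)=\operatorname{tr}P_jN^2+\|NP_j\|^2,\qquad\Pi=\sum_{a,b}\operatorname{tr}\mathcal L_a^2\mathcal L_b^2I,
$$
$$
\sigma_j=\sum_a\operatorname{tr}P_jN_a^2,\qquad\nu_j=\sum_a\operatorname{tr}(P_jN_a)^2 .
$$
Then
$$
\operatorname{tr}\Psi_j=\operatorname{tr}\Omega_j-\sigma_j+\nu_j. \tag{10}
$$
The adjoint $\mathcal L^*A=NA+AN^\top$ satisfies $\mathcal L^*I=\mathcal LI$ and $\mathcal L^2I+\mathcal L^{*2}I=2(\mathcal LI)^2$. It follows that
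$$
\Theta_{abc}=\operatorname{tr}X_aY_{bc}=\operatorname{tr}X_aX_bX_c,\qquad\sum_{a,b}\operatorname{tr}Y_{ab}X_aX_b=\tfrac12(|Y|^2+\Pi),
$$
$$
\operatorname{tr}P_jY_{ab}=2(\Omega'_j)_{ab},\qquad\operatorname{tr}P_jX_aX_b=(\Omega_j+\Omega'_j)_{ab}.
$$
By (2), we also have $\operatorname{tr}X_aX_b=2\delta_{ab}$ and $\operatorname{tr}P_jX_a=0$.

For fixed $U$, (8) is a Laplace expansion, so its coefficients can be computed in any local coordinates. We use $D_{\alpha'}^{-1}=e^{-B}$. This replaces $V$ by $1$ and $I-N$ by $e^{-N}$, so that $T_j=\operatorname{tr}(Se^{-\mathcal L}P_j)/\operatorname{tr}SP_j$. Put
$$
s_j=\operatorname{tr}(UP_j)/p_j,\qquad v_j\cdot h=\operatorname{tr}UP_jN,\qquad u_j=\Omega_j(h,h)-2v_j\cdot h .
$$
In these coordinates $H_0$ is unchanged, and
$$
H_1=-\tfrac14\operatorname{tr}(U\mathcal L^2I)+\tfrac1{12}\Theta(h,h,h)+\tfrac12\sum_js_ju_j,
$$
$$
H_2=\tfrac1{12}\operatorname{tr}(U\mathcal L^3I)-\tfrac1{48}\operatorname{tr}\mathcal L^4I+\sum_j\Big\{\frac{s_j}4\operatorname{tr}(U\mathcal L^2P_j)-\frac{s_j}{12}\operatorname{tr}\mathcal L^3P_j-\frac{s_j^2u_j}2+\frac{u_j^2}{4p_j}\Big\}.
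$$
Write $h=v+\xi$ with an independent $\xi\sim\mathrm N_q(0,I)$. Then $\Lambda_1=E_\xi H_1$ and $\Lambda_2=E_\xi H_2+\frac12\operatorname{Var}_\xi H_1$. The coefficient $\gamma$ is $\epsilon^{-1}E\Lambda_1$ plus the mean of $\Lambda_2$ for a Gaussian $U$ with the same covariance.

We begin with $\Lambda_1$. Its linear part in $U$ has mean zero, and its cubic part is $H_1$ at $h=v$. For symmetric $A_i$ we have $E\prod_{i=1}^3\operatorname{tr}UA_i=8\epsilon\operatorname{tr}A_1A_2A_3$. Therefore
$$
\epsilon^{-1}E\Lambda_1=-\frac{|Y|^2+\Pi}4+\frac{|\Theta|^2}{12}+\sum_j\frac{\operatorname{tr}(\Omega_j^2+\Omega_j\Omega'_j-2\Omega_j)-4\nu_j}{p_j}. \tag{11}
$$

Now let $U$ be Gaussian. It has the orthogonal decomposition
$$
U=\sum_av_aX_a+\sum_js_jP_j+U^\perp
$$
into independent parts, with $v\sim\mathrm N_q(0,I)$ and $s_j\sim\mathrm N(0,2/p_j)$. We have $v_j=\Omega_jv+\zeta_j$, where $\zeta_j$ is linear in $U^\perp$ and has covariance $\Psi_j-\Omega_j^2$. Thus
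$$
u_j=\Omega_j(\xi,\xi)-\Omega_j(v,v)-2\zeta_j\cdot h,\qquad Eu_j=0,\qquad Eu_j^2=\operatorname{tr}(8\Psi_j-4\Omega_j^2).
$$
Since $h$ has covariance $2I$, Wick's formula gives the means $\Pi/2$ and $-\Pi/4$ for the first two terms of $H_2$. Hence
$$
EH_2=\frac\Pi4+\sum_j\frac{2\sigma_j+2\nu_j+\operatorname{tr}(2\Psi_j-\Omega_j^2)}{p_j}. \tag{12}
$$

Finally, up to terms free of $\xi$, $H_1$ is the sum of the three expressions
$$
\tfrac1{12}\Theta(\xi,\xi,\xi)-\tfrac14\Theta(v,v,\xi),
$$
$$
\tfrac12\sum_js_j\{(\Omega_j-\Omega'_j)(\xi,\xi)-2(\Omega'_jv+\zeta_j)\cdot\xi\},
$$
$$
-\tfrac14\sum_{a,b}h_ah_b\operatorname{tr}U^\perp Y_{ab}.
$$
Their covariances in $\xi$ have mean zero, being odd in $(s_j)$ or in $U^\perp$. Their variances in $\xi$ have respective means
$$
\frac{|\Theta|^2}6,\qquad\sum_j\frac{\operatorname{tr}(2\Psi_j-\Omega_j^2-2\Omega_j\Omega'_j+3\Omega_j'^2)}{p_j},\qquad\frac38\Big(2|Y|^2-|\Theta|^2-\sum_j\frac{8\operatorname{tr}\Omega_j'^2}{p_j}\Big).
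$$
Consequently
$$
\tfrac12E\operatorname{Var}_\xi H_1=\frac38|Y|^2-\frac5{48}|\Theta|^2+\sum_j\frac{\operatorname{tr}(\Psi_j-\frac12\Omega_j^2-\Omega_j\Omega'_j)}{p_j}. \tag{13}
$$
Adding (11)–(13) and using (10) gives (9). ∎

### 4.3 Maximum of the second-order term

For an isolated $k$, put $P=\varphi_k\varphi_k^\top$. We measure the distance from the corresponding regression frames by
$$
\delta_k^2=q-\sum_a\|PN_a\|^2=\sum_a\big(\|B_a\|^2+\|(I-P)N_a\|^2\big).
$$
This is positive at every frame of $\lambda$.

**Lemma 4.3.** *For every $\lambda$ there is an isolated $k$ such that $\gamma^*-\gamma\ge\delta_k^2/(32p^4)$.*

*Proof.* The indices $m,m'$ range over $\mathbb Z_p\setminus\{0\}$. Put
$$
\rho_{km}=\frac{\lambda_{k+m}}{\lambda_k},\qquad G_m=\sum_k(1+\rho_{km}),\qquad\sigma=\sum_m\frac1{G_m},
$$
$$
w_{km}=\frac{1+\rho_{km}}{G_m},\qquad w'_{km}=\frac{1+\rho_{km}^{-1}}{G_m},\qquad e_{km}=1-w_{km}-w'_{km}.
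$$
Write $w_k=\sum_mw_{km}$ and $w'_k=\sum_mw'_{km}$.

Since $\lambda_{-k}=\lambda_k$, we have $G_{-m}=G_m$ and $w'_{km}=w_{-k-m,m}$. Thus $w_{km}$ and $w'_{km}$ are both probability vectors in $k$. Moreover $e_{km}\ge0$. This is clear if $-k-m\ne k$, and otherwise $w_{km}+w'_{km}=4/G_m\le2/p$.

The Fisher metric for $\beta$ is diagonal in the Fourier basis (Okudo and Sei 2025, Lemma 2.1). Explicitly, a complex orthonormal basis of the range of $N$ is given by
$$
\mathsf N_m=G_m^{-1/2}\sum_k\rho_{km}^{1/2}\varphi_k\varphi_{k+m}^*,\qquad\mathsf N_m^\top=G_m^{-1/2}\sum_k\rho_{km}^{-1/2}\varphi_k\varphi_{k+m}^*,
$$
and $\sum_aN_a\otimes N_a=\sum_m\mathsf N_m\otimes\mathsf N_{-m}$. Hence $\sum_aN_a^2=\sigma I$. The matrices $\sum_aN_aN_a^\top$ and $\sum_aN_a^\top N_a$ have eigenvalues $w_k-\sigma$ and $w'_k-\sigma$ on $\varphi_k$. The eigenvalues of $\Omega_j$ are $\sum_{k\in K_j}w_{km}$, indexed by $m$.

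We first bound $|Y|^2$. From $Y_{ab}=X_aN_b+N_b^\top X_a$,
$$
\tfrac12|Y|^2=\sum_{a,b}\{\operatorname{tr}X_a^2N_bN_b^\top+\operatorname{tr}(X_aN_b)^2\}=\sum_kw_k(w_k+w'_k)-p\sigma^2+\Xi,
$$
where
$$
\Xi=\sum_{a,b}\operatorname{tr}(N_a^\top N_b)^2=\sum_{m,m'}\frac{\Xi_{mm'}}{G_mG_{m'}},\qquad\Xi_{mm'}=\sum_k\frac{\lambda_k\lambda_{k+m+m'}}{\lambda_{k+m}\lambda_{k+m'}}=\sum_k\frac{\rho_{k+m',m}}{\rho_{km}}.
$$
The array $\Xi_{mm'}$ is positive and symmetric, and $\sum_{m'}\Xi_{mm'}\le(G_m-p)^2$. Using $2/(G_mG_{m'})\le G_m^{-2}+G_{m'}^{-2}$, we get $\Xi\le\sum_m(1-p/G_m)^2\le q-p\sigma$. Therefore
$$
\tfrac12|Y|^2\le q^2+q-p\sigma-\sum_{k,m,m'}w_{km}e_{km'}. \tag{14}
$$

Next, the last sum in (9) equals $q/2+\sum_jz_j$, where
$$
z_j=p_j^{-1}\operatorname{tr}(\Psi_j-\tfrac12\Omega_j^2)-\tfrac12\operatorname{tr}\Omega_j .
$$
We have $\nu_j=\sum_a\|P_jB_aP_j\|^2\le\sum_a\|P_jB_a\|^2=\sigma_j$, so $\operatorname{tr}\Psi_j\le\operatorname{tr}\Omega_j$ by (10). If $p_j\ge2$, it follows that
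$$
z_j\le-\frac1{2p}\sum_{k\in K_j}\sum_mw_{km}^2. \tag{15}
$$
If $K_j=\{k\}$, then $\nu_j=0$ and $\sigma_j=\sigma$. Since $w_{km}w'_{km}=(w_{km}+w'_{km})/G_m\le1/G_m$,
$$
z_j=\frac12\sum_mw_{km}(1-w_{km})-\sigma\le\frac12\sum_mw_{km}e_{km}. \tag{16}
$$

The right side of (16) is absorbed by the terms of (14) with $m'=\pm m$. Indeed, for each $m$,
$$
\sum_k\sum_{m'\in\{m,-m\}}w_{km}e_{km'}\ge2\sum_{k\text{ isolated}}w_{km}e_{km}. \tag{17}
$$
If $m\ne-m$, this holds because $e_{k,-m}=e_{km}$ for isolated $k$. If $m=p/2$, then $w'_{km}=w_{k+m,m}$. Put $x=w_{0m}+w_{mm}$. Then $e_{km}=1-x$ for $k\in\{0,m\}$, and $e_{km}\ge x$ for all other $k$. So the left side of (17) is at least $2x(1-x)$, and the right side is at most $2x(1-x)$.

Let $\mu=4(\gamma^*-\gamma)$. Dropping the term $|\Theta|^2$ in (9) and using (14)–(17), we obtain
$$
\mu\ge p\sigma+\sum_k\sum_{m'\ne\pm m}w_{km}e_{km'}+\frac2p\sum_{k\text{ not isolated}}\sum_mw_{km}^2. \tag{18}
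$$
If $\mu\ge1/(8p^3)$, the lemma follows from $\delta_0^2\le q$. Otherwise (18) gives $w_{km}<1/(4p)$ for all nonisolated $k$. For each $m$, the isolated frequencies then carry weight at least $3/4$.

We claim that a single isolated $k$ has $w_{km}\ge1/3$ for all $m$. This is clear if only $0$ is isolated. If $o=p/2$ is also isolated, choose $k\in\mathbb Z_p$ to maximize $w_{ko}$. This $k$ is isolated. The inequality $\rho_{ko}\ge\rho_{k+m,o}$ is equivalent to $\rho_{km}\ge\rho_{k+o,m}$. Hence $w_{km}\ge w_{k+o,m}$ for all $m$, which proves the claim.

For this $k$ we have $w'_{km}\le3/G_m$. We also have $\sum_me_{km}\le3\mu$. For $p\ge4$ this follows from (18), since each $m'$ admits some $m\ne\pm m'$. For $p=3$ the sum equals $2\sigma$, and for $p=2$ it is zero. Therefore
$$
\delta_k^2=q-w_k+\sigma=\sum_m(e_{km}+w'_{km})+\sigma\le3\mu+4\sigma\le5\mu .\qquad∎
$$

## 5 Minimaxity of the shrinkage prior

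We first show that the remainder of the risk is also bounded by a multiple of $\delta_k^2$.

**Lemma 5.1.** *There is an absolute constant $C$ such that, for $n\ge p^C$, every $\lambda$ and every isolated $k$,*
$$
\Big|\Delta_n-\Delta_{n+1}-\frac{\gamma-\gamma^*}{n(n+1)}\Big|\le\frac{p^C\delta_k^2}{n^3}.
$$

*Proof.* We use Lemma 4.1 with $L=29$ and write $\delta=\delta_k$. If $\delta^2>1/2$, the assertion follows at once from that lemma. Assume $\delta^2\le1/2$.

Since $\delta^2=\sum_m(1-\rho_{km}/G_m)$, we have $\rho_{km}\ge G_m/2$. Also $\delta^2\ge\sum_a\|B_a\|^2=p\sigma$. Hence
$$
\sum_a\|N_aP\|^2=\sum_m\frac1{\rho_{km}G_m}\le2\sigma^2\le\delta^4 .
$$
Let $P'=I-P$. For $|t|\le1$, put
$$
\tilde B^t=\frac t\delta B,\qquad\tilde N^t=PNP'+\frac t\delta P'NP'+\frac{t^2}{\delta^2}P'NP .
$$
The first three conditions in (2) hold, because $PNP=0$. The form $\|\tilde B^t\|^2+\|\tilde N^t\|^2$ has matrix $A(t)=A_0+t^2A_1+t^4A_2$, with $I/2\le A_0\le I$ and $0\le A_1,A_2\le I$.

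Substituting $A(t)^{-1/2}h$ for $h$ gives a frame $(B^t,N^t)$, whose first three derivatives in $t$ have norm at most $C|h|$. It is the given frame at $t=\delta$ and a regression frame at $t=0$.

Changing the sign of $t$ amounts to changing the sign of $h$ and conjugating $N$ by $I-2P$. This reflection commutes with every $P_j$ and preserves the law of $S$. Thus $F_n(t)$ is even. Its asymptotic coefficients $\gamma_i(t)$ and the remainder $\mathcal E_n(t)$ are therefore even too. By tameness, the first three derivatives of $\gamma_i(t)$ are bounded by $p^C$, and so
$$
|\gamma_i(\delta)-\gamma_i(0)|\le p^C\delta^2\qquad(i\le29). \tag{19}
$$

To treat $\mathcal E_n$, we need a rough bound on $F_n'''$. The function $f$, extended by zero, is three times continuously differentiable in $t$. Lemma 2.1(i) and (ii) give
$$
|\partial_t^if|\le C(np\kappa^2W^2)^if\qquad(i\le3).
$$
By Lemma 2.1(ii), the right side has an integrable bound that is uniform in $t$. Put $W_0=n\kappa^{2p}$. Since $n-7-2q\ge n/2$, Lemma 2.1(ii) and (iv) give
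$$
\int_{W>W_0}W^6f\,dh\le\kappa^{np/2}W_0^{-n/2}\int(1+|h|^2/2)^{-q}dh\le n^{-n/2}\kappa^{-np/2}(\sqrt2\pi)^q\le\mathcal I_n .
$$
Hence $\int W^6f\,dh\le2W_0^6\mathcal I_n$. By Hölder's inequality,
$$
|\partial_t^i\log\mathcal I_n|\le Cn^9p^3\kappa^{15p}\qquad(1\le i\le3).
$$

With probability at least $1-2e^{-x^2/2}$, all singular values of $Z$ lie within $\sqrt p+x$ of $\sqrt n$ (Davidson and Szarek 2001, Theorem II.13). Thus $\Pr(\kappa>1+1/p)\le2e^{-n/(Cp^2)}$. With (3) and the Cauchy–Schwarz inequality, this yields $E\kappa^{15p}\le C$. We may therefore differentiate under the expectation, and $|\mathcal E_n'''|\le n^{10}$.

We now interpolate between this bound and $|\mathcal E_n|\le n^{-29}$, as in the Landau–Kolmogorov inequality. Comparing $\mathcal E_n''$ with a second difference of step $n^{-13}$ gives
$$
|\mathcal E_n''(t)|\le4n^{-29}n^{26}+n^{-13}n^{10}=5n^{-3}\qquad(|t|\le\delta).
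$$
Since $\mathcal E_n$ is even, $|\mathcal E_n(\delta)-\mathcal E_n(0)|\le3\delta^2n^{-3}$. Finally,
$$
\Delta_n=\sum_{i=1}^{29}\frac{\gamma_i(\delta)-\gamma_i(0)}{n^i}+\mathcal E_n(\delta)-\mathcal E_n(0).
$$
Subtract the same identity for $n+1$, and apply (19) to the terms with $i\ge2$. ∎

We can now prove the main result.

**Theorem 5.1.** *There is an absolute constant $C_0$ such that, for every $p\ge2$, every band model, $n\ge p^{C_0}$ and $\ell\ge1$,*
$$
\inf_{\hat p}\sup_\vartheta r_{n,\ell}(\vartheta,\hat p)=\sup_\vartheta r_{n,\ell}(\vartheta,\hat p_S)=r^*_{n,\ell}.
$$
*Thus $\hat p_S$ is minimax. Its risk is strictly smaller than $r^*_{n,\ell}$ at every $\vartheta$.*

*Proof.* Choose $k$ as in Lemma 4.3. If $C_0$ is large enough, Lemma 5.1 gives
$$
\Delta_i-\Delta_{i+1}\le\delta_k^2\Big\{-\frac1{32p^4\,i(i+1)}+\frac{p^C}{i^3}\Big\}<0\qquad(i\ge p^{C_0}).
$$
Summing over $n\le i<n+\ell$ and using (5), we obtain $r_{n,\ell}(\vartheta,\hat p_S)<r^*_{n,\ell}$. Theorem 3.1 completes the proof. ∎

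Minimaxity also singles out $\pi_S$ in the class of priors considered by Okudo and Sei.

**Corollary 5.1.** *Let $c\ne0$ and $n\ge\max\{p^{C_0},(2|c|+1)p\}$. The Bayesian predictive density $\hat p_c$ based on $\pi_J^c$ is not minimax.*

*Proof.* We take $\pi_J=\prod_mG_m^{1/2}$ (Okudo and Sei 2025, Section 2). Let $m_c$ be the marginal density under $\pi_J^c$, and put
$$
J_n=E_\vartheta\log\frac{m_c(x^n)}{\pi_J(\vartheta)^c\,m_S(x^n)} .
$$
The risk of $\hat p_c$ exceeds that of $\hat p_S$ by $J_n-J_{n+\ell}$.

The ratio inside the logarithm is the posterior mean, under $\pi_S$, of $\prod_m\{G_m(\lambda')/G_m(\lambda)\}^{c/2}$. This product and its reciprocal are at most $\exp(q|c|\max_j|\log\tau_j|)$. As $\lambda_0\to0$, the product tends to $\prod_j\tau_j^{c_j}$, where $c_0=cq/2$ and $c_j=-cp_j/2$ for $j\ge1$.

Dominated convergence applies to the posterior mean and to $J_n$. This follows from (7), Lemma 2.1(iv), and Lemma 2.1(iii) with $s=2q|c|$. The required gamma moments are finite because $n/2>q|c|$.

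Put $x_0=(n-q)/2$ and $x_j=np_j/2$ for $j\ge1$. At a regression frame, the variables $\tau_0\mathrm{RSS}/2$ and $\tau_jg_j$ $(j\ge1)$ are a posteriori independent gamma variables with these shapes. Hence
$$
\lim_{\lambda_0\to0}J_n=\sum_{j=0}^d\{\log\Gamma(x_j+c_j)-\log\Gamma(x_j)-c_j\psi(x_j)\}.
$$
Each summand is strictly decreasing in $x_j$, because $\psi$ is strictly concave. The limiting risk of $\hat p_c$ is therefore larger than $r^*_{n,\ell}$. ∎

### 5.1 Full model

The full model has $\lfloor q/2\rfloor$ bands of size two, and $p/2$ is isolated when $p$ is even. Since $\Phi(n)-\Phi(n+1)=\psi(n+1)-\log n$, the minimax risk for one future observation and $n\ge p^{C_0}$ is
$$
r_n^*=a_n+\Big\lfloor\frac q2\Big\rfloor\{\psi(n+1)-\log n\}+\mathbf 1_{\{p\text{ even}\}}\Big\{\Phi\Big(\frac n2\Big)-\Phi\Big(\frac{n+1}2\Big)\Big\}.
$$
The term $a_n$ is the risk of predicting a response from $q$ Gaussian regressors with unknown error variance. In the least favorable limit, the $q$ unknown scale ratios become the coefficients of this single regression.

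### 5.2 Exchangeable model

In the exchangeable model, the corresponding minimax risk is
$$
r_n^*=a_n+\Phi\Big(\frac{nq}2\Big)-\Phi\Big(\frac{(n+1)q}2\Big).
$$
The risk of $\hat p_S$ tends to this value as the common correlation decreases to $-1/(p-1)$, where $\gamma\to(p-1)(p+2)/4$. As the correlation increases to $1$, the limiting frames are transposes of regression frames, and (9) gives $\gamma\to p/2$. The two limits agree only for $p=2$, the case of Sei and Komaki (2022).

## References

J. Aitchison. Goodness of prediction fit. *Biometrika*, 62:547–554, 1975.

M. Aslan. Asymptotically minimax Bayes predictive densities. *Annals of Statistics*, 34:2921–2938, 2006.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366. North-Holland, 2001.

F. Komaki. Asymptotically minimax Bayesian predictive densities for multinomial models. *Electronic Journal of Statistics*, 6:934–957, 2012.

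F. Liang and A. Barron. Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Transactions on Information Theory*, 50:2708–2726, 2004.

M. Okudo and T. Sei. Shrinkage priors for circulant correlation structure models. arXiv:2504.12615, 2025.

T. Sei and F. Komaki. A correlation-shrinkage prior for Bayesian prediction of the two-dimensional Wishart model. *Biometrika*, 109:1173–1180, 2022.

T. J. Sweeting, G. S. Datta, and M. Ghosh. Nonsubjective priors via predictive relative entropy regret. *Annals of Statistics*, 34:441–468, 2006.
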